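\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}

\title{Entropy accumulation in closed quantum systems:\\ a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
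The entropy accumulation theorem bounds the smooth entropies produced by an $n$-step process by a sum of single-step von Neumann entropies, up to a correction of order $\sqrt n$. We show that there is no such square-root term when the steps are reversible. Let a finite-dimensional tripartite system start in a pure product state and evolve by $n$ unitaries, each coupling subsystems of bounded dimension. Then its smooth conditional min- and max-entropy lie between the sums of the smallest and of the largest single-step changes of the von Neumann entropy, up to $O(n^{1/3})$. No Markov or non-signalling condition is needed, the constant is independent of the total dimension, and the exponent $1/3$ is optimal. We also prove that, at any fixed error, $n$ uses of a bipartite gate with entangling capacity $E$ yield a net amount $nE+O(n^{1/3})$ of entanglement, if classical communication is free and a maximally entangled state may be borrowed. For the Ising interaction the transition from success to failure occurs on exactly the cube-root scale, with the tail exponent of the Airy kernel.
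\end{abstract}

\section{Introduction}

When an experiment is run only once, the uncertainty about a system $A$ of an observer holding $B$ is described by two numbers. The smooth min-entropy $H^\eps_{\min}(A|B)$ says how much of $A$ can be made independent of $B$, and the smooth max-entropy $H^\eps_{\max}(A|B)$ says how much must be supplied in order to recover $A$ from $B$~\cite{Tom16}. For $n$ independent copies of a state, both equal $n$ times the von Neumann entropy up to a term of order $\sqrt n$~\cite{TCR09}. The entropy accumulation theorem of Dupuis, Fawzi and Renner~\cite{DFR20} extends this to outputs that are emitted one after the other by a source with memory, subject to Markov conditions. The leading term is then a sum of extremal single-step von Neumann entropies, and the correction is again of order $\sqrt n$. The square root reflects the central limit theorem, and in that setting it cannot be removed~\cite{TH13,DF19}.

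Dupuis, Fawzi and Renner proposed to apply entropy accumulation to thermalisation and to many-body systems, and pointed out that the Markov conditions may stand in the way~\cite[Sections~5 and~6]{DFR20}. Indeed, a closed system emits nothing. Its parts keep interacting, and entropy that was produced in one step can be taken back in a later one. We ask whether single-step von Neumann entropies still control the smooth entropies, and how accurately.

To state the answer, let $ABC$ be in a pure state. For a unitary $U$ on $ABC$, let $g^-(U)$ and $g^+(U)$ be the smallest and the largest value of $H(A|B)_{U\omega}-H(A|B)_\omega$ over pure states $\omega$. Suppose that a product state is acted on by unitaries $U_1,\dots,U_n$, each of which couples subsystems of $A$, $B$ and $C$ of total dimension at most $d$. Arbitrary unitaries within each of the three parts may be applied in between. We prove that the final state satisfies
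\begin{equation}\label{eq:intro}
\bigl[H^\eps_{\min}(A|B),\,H^\eps_{\max}(A|B)\bigr]\subset
\Bigl[\sum_{i=1}^n g^-(U_i)-c\,n^{1/3},\ \sum_{i=1}^n g^+(U_i)+c\,n^{1/3}\Bigr],
\end{equation}
where $c$ depends only on $d$ and $\eps$. The order $n^{1/3}$ is attained, and the statement is false for isometries in place of unitaries (Appendix~\ref{app:necessity}).

The following picture explains the exponent. The smooth entropies are essentially quantiles of an entropy spectrum. For a source that emits fresh systems, this spectrum spreads like a random walk. Under unitary dynamics it propagates like a wave, whose extremal velocities are the von Neumann rates $g^\pm$. The front of a dispersive wave has an Airy profile of width $n^{1/3}$. Our lower bounds construct such a wave explicitly.

The main application concerns entanglement generation. Bennett, Harrow, Leung and Smolin~\cite{BHLS03} showed that the asymptotic rate at which a bipartite gate produces entanglement is its largest single-use increase $E$ of the entanglement entropy (see also~\cite{LHL03}). We show that, with free classical communication, the fidelity of producing $nE+x$ units from $n$ uses is at most $\exp(-\Omega(x^{3/2}/\sqrt n))$, for $x$ up to order $n$. We also give a protocol that produces $nE-O(n^{1/3})$ units at any fixed error. In the language of second-order coding theory, every gate has zero dispersion. The protocol borrows a maximally entangled state, which is subtracted from the yield. The loan is not needed if $E>0$ is attained by a finite-dimensional state. For the Ising interaction we determine the exponent of the tail exactly. Finally, the same converse bound holds for entanglement-assisted classical communication through a gate.

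The proof of~\eqref{eq:intro} passes through R\'enyi entropies, as in~\cite{DFR20}, and its core is a new chain rule. A R\'enyi entropy of order $\alpha>1$ is never larger than the von Neumann entropy. We show that this easy inequality survives for entropy \emph{increments}, if the von Neumann increment is evaluated on a tilted state and an error $O((\alpha-1)^2)$ is allowed. Entropy accumulation needs the opposite inequality, which normally costs an error of order $\alpha-1$. For a unitary, it follows by applying the easy inequality to the inverse. Balancing $n(\alpha-1)^2$ against the smoothing cost $1/(\alpha-1)$ gives $n^{1/3}$.

Earlier extensions of entropy accumulation replace the Markov conditions by a non-signalling condition~\cite{MFSR22}, or allow approximate conditions and leakage~\cite{MD23,AMT24}. They include independent copies as a special case, so their corrections are at least of order $\sqrt n$. Our theorem complements them and does not contain them, because dilating a channel to a unitary enlarges the set of states over which one optimises. Recently, regularised R\'enyi divergences and capacities of channels were shown to be continuous at $\alpha=1$~\cite{GJL26,WY26,SS26,CT26}. Our chain rule is a dimension-independent statement of this kind in which the first derivative vanishes as well. For bipartite interactions there are bounds on the von Neumann entangling rate~\cite{Bra07,VMV13}, bounds on R\'enyi rates in terms of an interaction strength~\cite{KK25}, and strong converse bounds based on max-relative entropies~\cite{BDW18}. These do not locate the threshold for the smooth entropies at the von Neumann rate of the given interaction.

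Several of our tools are borrowed. Complex interpolation was applied to sandwiched R\'enyi entropies in~\cite{Bei13,Dup15}. Differentiating an interpolation inequality at the Hilbert space point goes back to Hirschman~\cite{Hir57} and was developed by Rochberg and Weiss~\cite{RW83}. Our protocol uses an entanglement battery as in~\cite{AMOP19}, operated coherently in the spirit of~\cite{Abe14}. Airy fronts are familiar from particle transport in spin chains~\cite{ER13}. The exponent $1/3$ also describes sample-to-sample fluctuations of entanglement in random circuits~\cite{NRVH17}, which is a different effect.

\paragraph{Paper organisation:} Section~\ref{sec:prelim} fixes notation. The chain rule is proved in Section~\ref{sec:chain} and the accumulation theorem in Section~\ref{sec:acc}. Section~\ref{sec:app} contains the applications, including the matching constructions, and Section~\ref{sec:concl} lists what remains open.

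\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All systems are finite-dimensional, and entropies are measured in nats. Inner products are antilinear in the first argument. For a vector $\psi\in A\otimes B\otimes C$ we write $\psi_B$ for the partial trace of $\psi\psi^\dagger$ over $AC$, and similarly for the other marginals. Logarithms and powers of marginals are taken on their support. A mixed state of $AB$ is treated by including a purifying system in $C$.

A \emph{product unitary} is an operator $W_A\otimes W_B\otimes W_C$ with unitary factors. For any operator $X$, let $\|X\|_\pi$ be the minimum of $\sum_j|c_j|$ over all decompositions $X=\sum_jc_jW_j$ into product unitaries. This norm is submultiplicative and invariant under taking adjoints.

\begin{definition}
A unitary $U$ on $ABC$ has \emph{size at most $\ell$} if $\|U\|_\pi\leqslant e^{\ell/2}$.
\end{definition}

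The size does not increase if we add idle ancillas or multiply by product unitaries. If $U$ acts on subsystems of total dimension $d$, it has size at most $2\ln d$. This is seen by expanding it in the $d^2$ products of Weyl operators, where the coefficients satisfy $\sum_j|c_j|^2=1$. For Hermitian $V$ and $\delta>0$, the unitary $e^{-i\delta V}$ has size at most $2\delta\|V\|_\pi$.

\subsection{Entropic quantities}

Let $H^\uparrow_\alpha(A|B)=-\inf_{\sigma_B}D_\alpha(\rho_{AB}\|1_A\otimes\sigma_B)$ be the sandwiched conditional R\'enyi entropy~\cite{MDSFT13,WWY14}. For a unit vector $\xi$ and $|\theta|<1$ we abbreviate
\[
S_\theta(\xi)=H^\uparrow_{\alpha}(A|B)_\xi\quad\text{with}\quad\alpha=\frac1{1-\theta},\qquad S(\xi)=S_0(\xi)=H(\xi_C)-H(\xi_B).
\]
The extremal von Neumann increments of a unitary are
\[
g^-(U)=\min_{\|\omega\|=1}\bigl(S(U\omega)-S(\omega)\bigr),\qquad g^+(U)=\max_{\|\omega\|=1}\bigl(S(U\omega)-S(\omega)\bigr).
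\]

Smooth entropies are defined with the purified distance, as in~\cite{DFR20}. We use the following standard facts~\cite{Tom16}. The function $S_\theta(\xi)$ is continuous in $\theta$ and in $\xi$, obeys data processing on $B$, and lies between $H_{\min}(A|B)_\xi$ and $H_{\max}(A|B)_\xi$. Exchanging $B$ and $C$ turns $S_\theta$ into $-S_{-\theta}$ and $H^\eps_{\min}$ into $-H^\eps_{\max}$. Moreover, \cite[Lemma~B.10]{DFR20} gives, for $0<\theta\leqslant\frac12$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:smooth}
H^\eps_{\min}(A|B)_\xi\geqslant S_\theta(\xi)-\frac{b}{\theta},\qquad b=\ln\frac2{\eps^2}.
\end{equation}

For any vector $\xi$ and $0<\theta\leqslant1$, define
\begin{equation}\label{eq:norms}
\|\xi\|_\theta=\inf_{\sigma_B}\sup_{\tau_C}\bigl\|\sigma_B^{-\theta/2}\tau_C^{\theta/2}\xi\bigr\|,\qquad
\|\xi\|_{-\theta}=\inf_{\tau_C}\sup_{\sigma_B}\bigl\|\sigma_B^{\theta/2}\tau_C^{-\theta/2}\xi\bigr\|,
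\end{equation}
where $\sigma_B$ and $\tau_C$ range over invertible density operators. We also set $\|\xi\|_0=\|\xi\|$. These functions are homogeneous and invariant under product unitaries. The variational formula for $D_\alpha$ (\cite[Eq.~19]{MDSFT13}, see also~\cite[Appendix~B]{DFR20}) and the duality just mentioned say that
\begin{equation}\label{eq:normentropy}
\|\xi\|_\theta^2=e^{-\theta S_\theta(\xi)}\qquad\text{for }\|\xi\|=1\text{ and }|\theta|<1 .
\end{equation}

\section{Chain rule for reversible dynamics}\label{sec:chain}

To a unit vector $\psi$ we associate an operator and an analytic family of vectors,
\[
K_\psi=\ln\psi_B-\ln\psi_C,\qquad \psi(z)=e^{zK_\psi/2}\psi\quad(z\in\mathbb C).
\]
Then $\langle\psi,K_\psi\psi\rangle=S(\psi)$. The first lemma, proved in Appendix~\ref{app:norm}, relates these families to R\'enyi entropies.

\begin{lemma}\label{lem:tilt}
The following statements hold.
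\begin{enumerate}
\item[(a)] $|\langle\phi,\xi\rangle|\leqslant\|\phi\|_{-\theta}\|\xi\|_\theta$ for all vectors $\phi,\xi$ and $|\theta|\leqslant1$.
\item[(b)] $\|\psi(z)\|_{\re z}=1$ for every unit vector $\psi$ and $|\re z|\leqslant1$.
\item[(c)] For every $\xi\neq0$ and $|\theta|<1$ there is a unit vector $\psi$ with $\xi=\|\xi\|_\theta\,\psi(\theta)$.
\end{enumerate}
\end{lemma}

The second lemma is a substitute for Jensen's inequality. If $f$ were the moment generating function of a random variable, it would hold without the cubic term.

\begin{lemma}\label{lem:jensen}
Let $\ell\geqslant0$ and let $f$ be an entire function with $f(0)=1$ and $f'(0)\in\mathbb R$. Suppose that $|f(z)|\leqslant e^{\ell|\re z|/2}$ for $|\re z|\leqslant1$. Then, for real $\theta$ with $|\theta|\leqslant\frac1{3(1+\ell)}$,
\[
\ln|f(\theta)|\geqslant\theta f'(0)-6\,\ell(1+\ell)^2|\theta|^3 .
\]
\end{lemma}

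\begin{proof}
The bound on the real axis gives $|f'(0)|\leqslant\ell/2$. Put $r=1/(1+\ell)$ and
\[
F(w)=e^{-f'(0)rw}f(rw)=1+\sum_{k\geqslant2}a_kw^k .
\]
For real $y$ we have $1\geqslant\re F(iy)=1-y^2\re a_2+O(|y|^3)$, so $\re a_2\geqslant0$. On the unit disc $|F|\leqslant e^{\ell r}$, so that $e^{\ell r}-F$ has non-negative real part. Carath\'eodory's coefficient inequality and $\ell r\leqslant1$ give
\[
|a_k|\leqslant2(e^{\ell r}-1)\leqslant2(e-1)\ell r .
\]
For real $w$ with $|w|\leqslant\frac13$ it follows that $\re F(w)\geqslant1-s$, where $s=3(e-1)\ell r|w|^3\leqslant\frac15$. Since $\ln(1-s)\geqslant-\frac98s$ on $[0,\frac15]$, we obtain $\ln|F(w)|\geqslant-6\ell r|w|^3$. Now take $w=\theta/r$.
\end{proof}

\begin{theorem}\label{thm:chain}
Let $U$ be a unitary on $ABC$ of size at most $\ell$, and let $c_\ell=12\,\ell(1+\ell)^2$. For every unit vector $\xi$ and every $\theta$ with $|\theta|\leqslant\frac1{3(1+\ell)}$,
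\[
g^-(U)-c_\ell\theta^2\ \leqslant\ S_\theta(U\xi)-S_\theta(\xi)\ \leqslant\ g^+(U)+c_\ell\theta^2 .
\]
\end{theorem}

\begin{proof}
We may assume $\theta\neq0$. Choose $\psi$ as in Lemma~\ref{lem:tilt}(c), let $\chi=U\psi$, and consider
\begin{equation}\label{eq:f}
f(z)=\bigl\langle\chi(-\bar z),U\psi(z)\bigr\rangle=\bigl\langle\chi,e^{-zK_\chi/2}\,U\,e^{zK_\psi/2}\psi\bigr\rangle .
\end{equation}
This is a finite sum of exponentials with real exponents, so it is entire and bounded on vertical strips. It satisfies
\[
f(0)=1,\qquad f'(0)=-\tfrac12\bigl(S(U\psi)-S(\psi)\bigr).
\]
On the imaginary axis all operators in~\eqref{eq:f} are unitary, so $|f|\leqslant1$ there. For $\re z=\pm1$, parts (a) and (b) of Lemma~\ref{lem:tilt} show that $|\langle\chi(-\bar z),W\psi(z)\rangle|\leqslant1$ for every product unitary $W$. Hence $|f(z)|\leqslant\|U\|_\pi\leqslant e^{\ell/2}$ on these two lines. The three-lines theorem gives
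\begin{equation}\label{eq:strip}
|f(z)|\leqslant e^{\ell|\re z|/2}\qquad(|\re z|\leqslant1),
\end{equation}
so Lemma~\ref{lem:jensen} applies. By parts (a) and (b) again,
\[
\frac{\|U\xi\|_\theta}{\|\xi\|_\theta}=\|U\psi(\theta)\|_\theta\geqslant|f(\theta)| .
\]
Taking logarithms and using~\eqref{eq:normentropy}, we find
\begin{equation}\label{eq:easy}
\theta\bigl(S_\theta(U\xi)-S_\theta(\xi)\bigr)\leqslant\theta\bigl(S(U\psi)-S(\psi)\bigr)+c_\ell|\theta|^3 .
\end{equation}
This is the claimed upper bound if $\theta>0$ and the claimed lower bound if $\theta<0$.

For the other bound we use reversibility. The unitary $U^\dagger$ also has size at most $\ell$. Applying~\eqref{eq:easy} to $U^\dagger$ and the vector $U\xi$ yields a unit vector $\psi'$ such that, with $\omega=U^\dagger\psi'$,
\[
\theta\bigl(S_\theta(U\xi)-S_\theta(\xi)\bigr)\geqslant\theta\bigl(S(U\omega)-S(\omega)\bigr)-c_\ell|\theta|^3 .\qedhere
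\]
\end{proof}

\section{Entropy accumulation}\label{sec:acc}

We now state the main result for an arbitrary initial state. For a product state the initial entropies vanish, and choosing $\ell_i=2\ln d$ gives~\eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $U_1,\dots,U_n$ be unitaries on $ABC$ of sizes at most $\ell_1,\dots,\ell_n$. Let $\psi^0$ be a unit vector, $\psi^n=U_n\cdots U_1\psi^0$, and $\eps\in(0,1)$. Then
\begin{align*}
H^\eps_{\min}(A|B)_{\psi^n}&\geqslant H_{\min}(A|B)_{\psi^0}+\sum_{i=1}^ng^-(U_i)-\Delta,\\
H^\eps_{\max}(A|B)_{\psi^n}&\leqslant H_{\max}(A|B)_{\psi^0}+\sum_{i=1}^ng^+(U_i)+\Delta,
\end{align*}
where
\[
\Delta=\tfrac92\max\bigl\{L^{1/3}b^{2/3},\,(1+\ell)\,b\bigr\},\quad L=\sum_{i=1}^n\ell_i(1+\ell_i)^2,\quad\ell=\max_i\ell_i,\quad b=\ln\frac2{\eps^2}.
\]
\end{theorem}

Note that the increments $g^\pm(U_i)$ are optimised over states of the given system $ABC$. No additional reference system and no regularisation is involved.

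\begin{proof}
Let $0<\theta\leqslant\frac1{3(1+\ell)}$. We sum the lower bound of Theorem~\ref{thm:chain} over the $n$ steps and apply~\eqref{eq:smooth}. This gives
\[
H^\eps_{\min}(A|B)_{\psi^n}\geqslant H_{\min}(A|B)_{\psi^0}+\sum_ig^-(U_i)-12L\theta^2-\frac b\theta .
\]
Choose $\theta=\min\bigl\{(b/24L)^{1/3},\frac1{3(1+\ell)}\bigr\}$. Then $12L\theta^2\leqslant\frac b{2\theta}$, and the two error terms add up to at most $\frac{3b}{2\theta}\leqslant\Delta$. The second inequality follows by exchanging $B$ and $C$.
\end{proof}

Since $c_\ell$ is linear in $\ell$ for small $\ell$, the theorem has a continuous-time limit. For a Hermitian operator $V$, define the extremal von Neumann rates
\[
\Gamma^-(V)=\inf_{\delta>0}\frac{g^-(e^{-i\delta V})}\delta,\qquad\Gamma^+(V)=\sup_{\delta>0}\frac{g^+(e^{-i\delta V})}\delta .
\]
By~\eqref{eq:strip}, both are at most $2\|V\|_\pi$ in absolute value.

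\begin{corollary}\label{cor:ham}
Let $\psi^0$ evolve for a time $T$ under the Hamiltonian $V_A+V_B+V_C+V$, where the first three terms are arbitrary Hamiltonians of the three parts. Then the bounds of Theorem~\ref{thm:main} hold for the final state, with $T\,\Gamma^\pm(V)$ in place of $\sum_ig^\pm(U_i)$ and with
\[
\Delta=\tfrac92\max\bigl\{(2\|V\|_\pi T)^{1/3}b^{2/3},\,b\bigr\}.
\]
\end{corollary}

\begin{proof}
Fix $|\theta|<\frac13$ and apply Theorem~\ref{thm:chain} to each of $n$ Trotter steps $e^{-i\delta V}e^{-i\delta(V_A+V_B+V_C)}$ with $\delta=T/n$. They have size at most $2\delta\|V\|_\pi$. In the limit $n\to\infty$ the total change of $S_\theta$ therefore lies within $24\|V\|_\pi T\theta^2$ of the interval $[T\Gamma^-(V),T\Gamma^+(V)]$. By continuity this extends to $|\theta|=\frac13$, and we conclude as before.
\end{proof}

For example, let $B$ be trivial and let $A$ and $C$ be the halves of a finite spin chain, or a system and its bath. If they start in a product state and are coupled by $V$, then $H^\eps_{\max}(A)\leqslant T\,\Gamma^+(V)+O(T^{1/3})$ for $T\geqslant1$. The constant depends only on $\eps$ and $\|V\|_\pi$, whatever the dimensions and the internal dynamics of the two sides.

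\section{Applications}\label{sec:app}

\subsection{Sample application: Entanglement generation with a gate}\label{sec:gate}

Here $B$ is trivial, so $S$ is the entanglement entropy between Alice, who holds $A$, and Charlie, who holds $C$. A \emph{gate} $U$ is a unitary on one system of each party. Its entangling capacity is~\cite{BHLS03}
\begin{equation}\label{eq:E}
E=\sup_\phi\bigl(S(U\phi)-S(\phi)\bigr)\geqslant0,
\end{equation}
where $\phi$ ranges over pure states of these systems and arbitrary local ancillas.

Let $\Phi_D$ be the maximally entangled state of Schmidt rank $D$. A protocol starts from $\Phi_{D_0}$, uses the gate $n$ times, and may apply local operations and classical communication (LOCC) before, between and after these uses. Let $F_n(R)$ be the supremum of $\langle\Phi_D,\rho\,\Phi_D\rangle$ over all $D_0$, all $D\geqslant e^RD_0$ and all output states $\rho$ of such protocols. Thus $R$ is the net yield, and the case $D_0=1$ corresponds to protocols without borrowed entanglement.

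For $y\in\mathbb R$, let $\Lambda(y)$ be the squared norm of the operator on $L^2(0,\infty)$ with kernel $(s,s')\mapsto\Ai(y+s+s')$. This is the largest eigenvalue of the Airy kernel on $(y,\infty)$~\cite{TW94}. Convolution with $\Ai$ is unitary on $L^2(\mathbb R)$, so $\Lambda(y)\to1$ as $y\to-\infty$. Testing on the indicator function of $[0,1]$ gives, for $y\geqslant0$,
\begin{equation}\label{eq:Lambda}
\Lambda(y)\geqslant\Ai(y+2)^2>0,\qquad\text{where}\quad\ln\Ai(y+2)^2\sim-\tfrac43y^{3/2}\quad(y\to\infty).
\end{equation}

\begin{theorem}\label{thm:gate}
Let $U$ be a gate of size at most $\ell$, where $\ell>0$.
\begin{enumerate}
\item[(i)] For $0\leqslant x\leqslant4n\ell$,
\begin{equation}\label{eq:converse}
F_n(nE+x)\leqslant\exp\Bigl(-\frac{x^{3/2}}{9(1+\ell)\sqrt{n\ell}}\Bigr).
\end{equation}
\item[(ii)] There is a number $\kappa\geqslant0$ with the following property. If $\kappa>0$, then
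\[
\liminf_{n\to\infty}F_n(nE+yn^{1/3})\geqslant\Lambda(\kappa^{-1/3}y)\qquad\text{for all }y\in\mathbb R .
\]
If $\kappa=0$, then $F_n(nE+yn^{1/3})\to1$ for all $y<0$.
\item[(iii)] If $E>0$ and the supremum in~\eqref{eq:E} is attained, then (ii) holds for protocols with $D_0=1$.
\end{enumerate}
In particular, $\sup\{R:F_n(R)\geqslant1-\eps\}=nE+O(n^{1/3})$ for every fixed $\eps\in(0,1)$.
\end{theorem}

\begin{proof}[Proof of (i)]
By resolving all operations into Kraus operators, we describe the state at each stage as $\sum_j\xi_j\xi_j^\dagger$ with unnormalised vectors $\xi_j$. Discarding a system counts as measuring it. For $0<\theta\leqslant1$ consider the potential $\sum_j\|\xi_j\|_{-\theta}^2$. As $B$ is trivial,
\[
\|\xi\|^2_{-\theta}=\inf_\tau\tr\bigl(\xi_C\tau^{-\theta}\bigr)=\bigl(\tr\xi_C^{1/(1+\theta)}\bigr)^{1+\theta}.
\]
An operation of Alice splits $\xi_C$ into a sum, and an infimum of linear functions is superadditive. Her operations therefore do not increase the potential. The same is true for Charlie, because the expression depends only on the Schmidt coefficients (cf.~\cite{Vid00}). The potential starts at $D_0^\theta$, and at the end Lemma~\ref{lem:tilt}(a) gives
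\begin{equation}\label{eq:potential}
\langle\Phi_D,\rho\,\Phi_D\rangle\leqslant D^{-\theta}\sum_j\|\xi_j\|^2_{-\theta}.
\end{equation}
If $\theta\leqslant\frac1{3(1+\ell)}$, Theorem~\ref{thm:chain} shows that every vector satisfies
\begin{equation}\label{eq:growth}
\|U\xi\|_{-\theta}^2\leqslant e^{\theta E+c_\ell\theta^3}\|\xi\|^2_{-\theta}.
\end{equation}
Hence $F_n(nE+x)\leqslant\exp(-\theta x+nc_\ell\theta^3)$. The choice $\theta=\sqrt{x/(3nc_\ell)}$ is admissible for $0<x\leqslant4n\ell$ and yields~\eqref{eq:converse}.
\end{proof}

The protocol for (ii) repeatedly withdraws a good input state $\phi$ from a reservoir of entanglement, applies the gate, and deposits the output as if it were a state $\phi'$. Its behaviour is governed by the function
\begin{equation}\label{eq:q}
q(z)=\bigl\langle\phi',(\phi'_C)^{-z}\,U\,\phi_C^{\,z}\,\phi\bigr\rangle .
\end{equation}
We first describe this function for nearly optimal inputs.

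\begin{lemma}\label{lem:cubic}
There is a sequence of unit vectors $\phi_j$ such that the functions $q_j$ given by~\eqref{eq:q} with $\phi=\phi_j$ and $\phi'=U\phi_j$ satisfy $e^{-Ez}q_j(z)\to G(z)$, locally uniformly on $|\re z|<\frac12$. The limit obeys $|G(it)|\leqslant1$ for real $t$, and
\[
\ln G(z)=\frac\kappa3z^3+O(|z|^4)\qquad\text{for some }\kappa\geqslant0 .
\]
If the supremum in~\eqref{eq:E} is attained, the sequence can be taken to be constant.
\end{lemma}

\begin{proof}
Take a maximising sequence in~\eqref{eq:E}. Then $q_j(z)=f(-2z)$, where $f$ is the function~\eqref{eq:f} for $\psi=\phi_j$. So $q_j(0)=1$ and $q_j'(0)\to E$. By~\eqref{eq:strip} and Montel's theorem, $e^{-Ez}q_j(z)$ converges along a subsequence to an analytic function $G$ with $G(0)=1$, $G'(0)=0$ and $|G(it)|\leqslant1$. For small $x=\re z\geqslant0$, Lemma~\ref{lem:tilt} and~\eqref{eq:growth} give
\[
|q_j(z)|\leqslant\|U\phi_j(-2z)\|_{-2x}\leqslant e^{Ex+4c_\ell x^3},\qquad\text{hence}\qquad\ln|G(z)|\leqslant4c_\ell x^3 .
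\]
Write $\ln G(z)=a_2z^2+a_3z^3+O(|z|^4)$, put $z=s\zeta$ with $\re\zeta\geqslant0$, and let $s\downarrow0$. At order $s^2$ we get $\re(a_2\zeta^2)\leqslant0$ for all such $\zeta$, which forces $a_2=0$. At order $s^3$ we then get $\re(a_3\zeta^3)\leqslant4c_\ell(\re\zeta)^3$. The choices $\zeta=\pm i$ show that $a_3$ is real, and $\zeta=1+iy$ with $y\to\infty$ shows that $a_3\geqslant0$.
\end{proof}

Next we construct the reservoir, which is an entanglement battery~\cite{AMOP19}. Fix $0<h\leqslant1$. For each \emph{level} $\lambda\in h\mathbb Z$, let $\cK_\lambda$ be a space of dimension $d_\lambda=\lceil e^\lambda\rceil$. Each party holds a copy of $\bigoplus_\lambda\cK_\lambda$. Let $\ket\lambda$ be the maximally entangled state on $\cK_\lambda\otimes\cK_\lambda$. We identify $u\in\ell^2(h\mathbb Z)$ with $\sum_\lambda u(\lambda)\ket\lambda$. Our protocols populate only finitely many levels, so they use finite-dimensional systems.

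\begin{lemma}\label{lem:battery}
Let $\phi$ and $\phi'$ be unit vectors of Schmidt rank at most $r$, and let $q$ be given by~\eqref{eq:q}. Let $P$ be the projector onto the levels $\lambda\geqslant\lambda_*=\ln(2r/h)$. There is a translation-invariant contraction $M$ on $\ell^2(h\mathbb Z)$ with two properties.
\begin{enumerate}
\item[(a)] $M$ multiplies the plane wave $\lambda\mapsto e^{-it\lambda}$ by a number that is within $4h|t|$ of $q(it)$.
\item[(b)] Let $u\neq0$ be finitely supported with $\|u\|\leqslant1$. Then LOCC and $n$ uses of $U$ can turn the battery state $u/\|u\|$ into a state $\rho\geqslant\zeta\zeta^\dagger$, where $\zeta=(e^{-4h}PMP)^nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the Schmidt decompositions as $\phi=\sum_j\sqrt{p_j}\,e_j$ and $\phi'=\sum_l\sqrt{p'_l}\,e'_l$, with product vectors $e_j$ and $e'_l$. Choose $k_j\in h\mathbb Z$ with $h\leqslant k_j+\ln p_j<2h$, and define the isometry
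\[
J\ket\lambda=\sum_j\sqrt{p_j}\;e_j\otimes\ket{\lambda-k_j}.
\]
Define $k'_l$ and $J'$ from $\phi'$ in the same way, and let $M=J'^\dagger UJ$. Then
\[
M\ket\lambda=\sum_{j,l}\sqrt{p_jp'_l}\,\langle e'_l,Ue_j\rangle\,\ket{\lambda-k_j+k'_l}.
\]
Its multiplier is $\bigl\langle\sum_l\sqrt{p'_l}e^{-itk'_l}e'_l,\,U\sum_j\sqrt{p_j}e^{-itk_j}e_j\bigr\rangle$. Replacing $k_j$ by $-\ln p_j$ and $k'_l$ by $-\ln p'_l$ turns this into $q(it)$ and moves each of the two unit vectors by at most $2h|t|$. This proves (a).

For $\lambda\geqslant\lambda_*$, the Schmidt rank of $J\ket\lambda$ is
\[
\sum_jd_{\lambda-k_j}\leqslant e^{\lambda-h}+r\leqslant e^\lambda\leqslant d_\lambda ,
\]
and its squared Schmidt coefficients are $p_j/d_{\lambda-k_j}\leqslant e^{2h-\lambda}\leqslant e^{3h}/d_\lambda$. So $e^{-2h}J\ket\lambda$ is obtained from $\ket\lambda$ by a product of two local contractions, which map into the local supports of $J\ket\lambda$. These supports are orthogonal for different $\lambda$. We take direct sums over $\lambda\geqslant\lambda_*$ and extend by zero. This gives a product $X$ of two local contractions with $X\Pi=e^{-2h}JP$, where $\Pi$ projects onto the span of all $\ket\lambda$. We obtain $X'$ from $J'$ in the same way.

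In each round the parties apply $X$, then $U$, then $X'^\dagger$, and finally $W\otimes\overline W$. The contractions are implemented as the successful outcomes of local instruments. The unitary $W=\bigoplus_\lambda W_\lambda$ has independent Haar-random blocks and is chosen afresh in every round. The expectation of $W\otimes\overline W$ is $\Pi$. Let $\eta$ be the random unnormalised vector that results when all instruments succeed. Then $\mathbb E\eta=(\Pi X'^\dagger UX)^nu=\zeta$, and the output satisfies $\rho\geqslant\mathbb E[\eta\eta^\dagger]\geqslant\zeta\zeta^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}(ii)]
Let $G$ and $\kappa$ be as in Lemma~\ref{lem:cubic}. For each $n$ choose $\phi=\phi_j$ and $\phi'=U\phi_j$, with $j$ so large that $|q(it)-e^{iEt}G(it)|\leqslant n^{-2}$ for $|t|\leqslant1$. We apply Lemma~\ref{lem:battery} with $h=n^{-2}$, and set
\[
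w=n^{1/3},\qquad\lambda_0=\lambda_*+n^{2/5}.
\]
Fix a unit vector $v\in L^2(\mathbb R)$ whose Fourier transform $\hat v$ is smooth and compactly supported. For $0\leqslant k\leqslant n$ define
\[
v_k(s)=\frac1{\sqrt{2\pi}}\int\hat v(t)\,G(it/w)^k\,e^{-its}\,dt,\qquad
u_k(\lambda)=\sqrt{\frac hw}\;v_k\Bigl(\frac{\lambda-\lambda_0-kE}w\Bigr),
\]
so that $v_0=v$. From now on $n$ is large.

By Lemma~\ref{lem:cubic}, $k\ln G(it/w)$ is bounded on any fixed complex disc, uniformly in $k\leqslant n$ and in $n$. By Cauchy's estimates, so are all its derivatives in $t$. The functions $v_k$ therefore form a bounded set in the Schwartz space. Furthermore, $v_n$ converges in that space to $\cA_\kappa v$, where $\cA_\kappa$ is the unitary that multiplies $\hat v$ by $e^{-i\kappa t^3/3}$.

We claim that the battery follows the vectors $u_k$. Each of them is a superposition of the plane waves $e^{-i(t/w)\lambda}$, and passing from $u_k$ to $u_{k+1}$ multiplies their amplitudes by $e^{iEt/w}G(it/w)$. Parseval's identity on $h\mathbb Z$ and Lemma~\ref{lem:battery}(a) give
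\[
\|u_0\|=1,\qquad\|u_k\|\leqslant1,\qquad\|Mu_k-u_{k+1}\|\leqslant5n^{-2}.
\]
The levels below $\lambda_*$ correspond to arguments $s<-n^{1/15}$ of $v_k$. Hence $\|(1-P)u_k\|$ decays faster than any power of $n$, uniformly in $k$. Adding up the errors of the $n$ steps, we obtain
\begin{equation}\label{eq:follow}
\bigl\|(e^{-4h}PMP)^nu_0-u_n\bigr\|\to0 .
\end{equation}

Let $u$ be the restriction of $u_0$ to the levels in $[\lambda_*,\lambda_0]$. Then $\|u-u_0\|\to\|1_{(0,\infty)}v\|$, and the Schmidt rank of $u$ is at most $D_0=\lceil4e^{\lambda_0}/h\rceil$. The parties prepare $u/\|u\|$ from $\Phi_{D_0}$ by LOCC~\cite{Nie99}. They run the protocol of Lemma~\ref{lem:battery} and measure the level $\lambda$. If $d_\lambda\geqslant D=\lceil D_0e^{nE+yw}\rceil$, they apply the LOCC map that converts $\ket\lambda$ into $\Phi_D$. This condition holds for $\lambda\geqslant\lambda_0+nE+yw+O(\ln n)$. By~\eqref{eq:follow} and the convergence of Riemann sums,
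\begin{equation}\label{eq:achieve}
\liminf_{n\to\infty}\sqrt{F_n(nE+yn^{1/3})}\geqslant\|1_{(y,\infty)}\cA_\kappa v\|-\|1_{(0,\infty)}v\| .
\end{equation}

The right-hand side is continuous in $v\in L^2(\mathbb R)$, so~\eqref{eq:achieve} holds for all unit vectors $v$. We take the supremum over those supported on $(-\infty,0]$. If $\kappa=0$ then $\cA_\kappa$ is the identity, and the supremum is $1$ for $y<0$. If $\kappa>0$ then $\cA_\kappa$ is convolution with $\kappa^{-1/3}\Ai(\kappa^{-1/3}\,\cdot\,)$, and the supremum is $\sqrt{\Lambda(\kappa^{-1/3}y)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}(iii)]
Now $\phi$ can be fixed, so $\ln D_0=n^{2/5}+O(\ln n)$. Since $E>0$ is an achievable rate~\cite{BHLS03}, the state $\Phi_{D_0}$ can be generated with vanishing error from $O(n^{2/5})$ uses of the gate. Combining this with (ii) for arbitrarily negative $y$, we see that $N$ uses generate an amount $NE-\sqrt N$ with vanishing error and without a loan.

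We use this improved protocol to generate $\Phi_{D_0}$ once more. It takes $m=E^{-1}\ln D_0+O(n^{1/5})$ uses. With $N=n+m$ uses in total, the output then has
\[
\ln D\geqslant\ln D_0+nE+yn^{1/3}\geqslant NE+yN^{1/3}-o(N^{1/3}).
\]
Every large integer is within $O(N^{1/5})$ of such an $N$. The claim follows because the right-hand side of~\eqref{eq:achieve} is continuous in $y$.
\end{proof}

\subsection{Sample application: The Ising interaction}\label{sec:ising}

Let $V=\sigma_x\otimes\sigma_x$ act on one qubit of each party. Define $F_T(R)$ as above, but for protocols that use finitely many gates $e^{-i\delta_jV}$, with durations $\delta_j>0$ that are fixed in advance and sum to $T$. Let $k_*\approx2.399$ be the positive solution of $k\tanh(k/2)=2$, and put
\[
\Gamma=\max_{k\geqslant0}\frac k{\cosh(k/2)}=\frac{k_*}{\cosh(k_*/2)}\approx1.325,\qquad\kappa=\frac{\Gamma k_*^2}2\approx3.815 .
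\]
The number $\Gamma$, which equals about $1.912$ ebits, is the known entangling rate of $V$~\cite{DVCLP01,CLVV03}.

\begin{theorem}\label{thm:ising}
For every $y>0$,
\[
\Lambda(y)\leqslant\liminf_{T\to\infty}F_T\bigl(\Gamma T+y(\kappa T)^{1/3}\bigr)\leqslant\limsup_{T\to\infty}F_T\bigl(\Gamma T+y(\kappa T)^{1/3}\bigr)\leqslant e^{-\frac43y^{3/2}} .
\]
The lower bound holds for all real $y$, and also for protocols with $D_0=1$.
\end{theorem}

For each $y>0$ the optimal fidelity thus stays bounded away from both $0$ and $1$. By~\eqref{eq:Lambda}, the logarithms of the two bounds agree to leading order as $y\to\infty$.

\begin{proof}
For the upper bound we compute the R\'enyi rate in the Schmidt basis, adapting the von Neumann calculation of~\cite{CLVV03}. Let $0<\theta<1$ and $\nu=2/(1+\theta)$. View a vector $\xi$ as a square matrix, enlarging the ancillas if necessary. Then $\|\xi\|_{-\theta}$ is its Schatten $\nu$-norm, and it evolves by $\dot\xi=-iX\xi Y$ with Hermitian unitaries $X$ and $Y$.

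At a given instant, choose bases in which $\xi$ is diagonal with entries $s_j\geqslant0$. The matrix $N_{jl}=\im(X_{jl}Y_{lj})$ is antisymmetric, and $\sum_l|N_{jl}|\leqslant1$ by the Cauchy--Schwarz inequality. Define
\[
\gamma(\theta)=\sup_{k\geqslant0}\frac{2\sinh(k\theta/2)}{\cosh(k/2)} .
\]
Substituting $e^k=(s/s')^\nu$ shows that $|s^{\nu-1}s'-s'^{\,\nu-1}s|\leqslant\frac12\gamma(\theta)(s^\nu+s'^{\,\nu})$ for all $s,s'\geqslant0$. Therefore
\[
\frac1\nu\frac d{dt}\|\xi\|^\nu_{-\theta}=\sum_{j<l}N_{jl}\bigl(s_j^{\nu-1}s_l-s_l^{\nu-1}s_j\bigr)\leqslant\frac{\gamma(\theta)}2\sum_js_j^\nu ,
\]
which integrates to
\begin{equation}\label{eq:isingrate}
\|e^{-i\delta V}\xi\|^2_{-\theta}\leqslant e^{\delta\gamma(\theta)}\|\xi\|^2_{-\theta}.
\end{equation}
The argument leading to~\eqref{eq:potential} now gives $F_T(R)\leqslant e^{-\theta R+T\gamma(\theta)}$. Uniformly in $k\geqslant0$, as $\theta\to0$,
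\[
\frac{2\sinh(k\theta/2)}{\cosh(k/2)}=\frac k{\cosh(k/2)}\Bigl(\theta+\frac{k^2\theta^3}{24}\Bigr)+O(\theta^5).
\]
Since $k_*$ is the unique maximiser of the leading term, $\gamma(\theta)=\Gamma\theta+\kappa\theta^3/12+o(\theta^3)$. The choice $\theta=2\sqrt y\,(\kappa T)^{-1/3}$ gives the upper bound.

For the lower bound we use $n=\lceil T^3\rceil$ gates $U=e^{-i\delta V}$ with $\delta=T/n$, and the states
\[
\phi=\phi'=\sqrt p\,\ket{00}-i\sqrt{1-p}\,\ket{11},\qquad\ln\frac p{1-p}=k_* .
\]
Evaluating~\eqref{eq:q} gives $q(z)=\cos\delta+\Omega(z)\sin\delta$, where
\[
\Omega(z)=\frac{\sinh(k_*z)}{\cosh(k_*/2)}=\Gamma z+\frac\kappa3z^3+O(|z|^5).
\]
We repeat the proof of Theorem~\ref{thm:gate}(ii) with $h=n^{-2}$, $w=T^{1/3}$ and $\lambda_0=\lambda_*+T^{2/5}$. We replace $E$ by $\delta\Gamma$ and $G(z)$ by $e^{\delta(\Omega(z)-\Gamma z)}$. Then $|G(it)|=1$, the functions $k\ln G(it/w)$ are again locally uniformly bounded, and $G(it/w)^n\to e^{-i\kappa t^3/3}$. The error per step is $O(\delta^2+h)$, which adds up to $O(1/T)$. The weight below $\lambda_*$ decays faster than any power of $T$. So~\eqref{eq:follow} and~\eqref{eq:achieve} carry over, and they give the lower bound.

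The loan is removed as in the proof of Theorem~\ref{thm:gate}(iii). For the first stage it suffices to note that $e^{-i\pi V/4}\ket{00}$ is maximally entangled.
\end{proof}

\subsection{Sample application: Communication through a gate}

The last application uses a non-trivial conditioning system. Charlie wants to send a classical message to Bob. They share unlimited entanglement, but can interact only through a gate $U$. The capacity for this task is~\cite{BHLS03}
\[
C_U=\sup\,(\chi_{\mathrm{after}}-\chi_{\mathrm{before}}).
\]
The supremum is over ensembles of pure states of the gate's systems and local ancillas, and $\chi$ is the Holevo information of Bob's marginals before and after one use of $U$.

\begin{theorem}
Let $U$ have size at most $\ell$, where $\ell>0$. Suppose that $n$ uses of $U$ are used to send a uniformly random message out of $D$, where $\ln D\geqslant nC_U+x$ and $0\leqslant x\leqslant4n\ell$. Then the probability of correct decoding is at most the right-hand side of~\eqref{eq:converse}.
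\end{theorem}

\begin{proof}
Let $U$ act on $BC$. Given a unit vector $\omega$ on $ABC$, apply a uniformly random Weyl operator to $A$ and count $A$ among Bob's ancillas. This ensemble has $\chi_{\mathrm{before}}=\ln\dim A-S(\omega)$ and $\chi_{\mathrm{after}}=\ln\dim A-S(U\omega)$. Hence $g^-(U)\geqslant-C_U$.

Now let $A$ hold the message. We purify it by a copy in $C$, which Charlie reads but does not alter, and we dilate all local operations to unitaries. Initially $S_\theta=\ln D$. For $0<\theta\leqslant\frac1{3(1+\ell)}$, Theorem~\ref{thm:chain} shows that $S_\theta\geqslant x-nc_\ell\theta^2$ at the end. Let $p(m,\hat m)$ be the joint distribution of the message and Bob's guess, and let $\alpha=1/(1-\theta)$. The classical formula for $H^\uparrow_\alpha$ and data processing give
\[
\sum_mp(m,m)\leqslant\sum_{\hat m}\Bigl(\sum_mp(m,\hat m)^\alpha\Bigr)^{1/\alpha}\leqslant e^{-\theta S_\theta}\leqslant e^{-\theta x+nc_\ell\theta^3}.
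\]
We choose $\theta$ as in the proof of Theorem~\ref{thm:gate}(i).
\end{proof}

\section{Conclusions}\label{sec:concl}

For unitary steps of bounded size, a bound on the von Neumann increment that is valid for all states carries over to the smooth entropies with an error of order $n^{1/3}$. In this sense the $\sqrt n$ term of entropy accumulation is a consequence of irreversibility. The result does not improve the bounds used in cryptography, where measurements and fresh randomness make the steps irreversible.

Several questions remain open. We have not shown that the limit in Theorem~\ref{thm:ising} exists, and we do not claim that it equals $\Lambda(y)$. We do not know which fixed gates have $\kappa>0$. For gates whose capacity is not attained, our lower bound needs a loan whose size we cannot control. For communication we have proved only the converse, and a coding scheme with a loss of order $n^{1/3}$ is still missing.

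\appendix

\section{The function $\|\cdot\|_\theta$}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The statements are immediate when $\theta=0$ or $\re z=0$. Exchanging $B$ and $C$ changes the signs of $\theta$ and $K_\psi$, so it suffices to treat positive values.

(a) For invertible density operators $\sigma_B$ and $\tau_C$,
\[
|\langle\phi,\xi\rangle|\leqslant\bigl\|\sigma^{\theta/2}\tau^{-\theta/2}\phi\bigr\|\,\bigl\|\sigma^{-\theta/2}\tau^{\theta/2}\xi\bigr\| .
\]
Bound the first factor by its supremum over $\sigma$ and the second by its supremum over $\tau$. Then take the infimum over the remaining variable in each factor.

(b) Let $x=\re z\in(0,1]$. In~\eqref{eq:norms} we let $\sigma$ tend to $\psi_B$ through invertible states that commute with it. H\"older's inequality then gives
\[
\|\psi(z)\|_x^2\leqslant\sup_\tau\tr\bigl(\tau^x\psi_C^{1-x}\bigr)\leqslant1 .
\]
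By symmetry $\|\psi(-\bar z)\|_{-x}\leqslant1$. Since $\langle\psi(-\bar z),\psi(z)\rangle=1$, part (a) forces equality in both bounds.

(c) We use a fixed-point property of the optimisers in~\eqref{eq:norms} (cf.~\cite{HT16}). Restrict $B$ and $C$ to the supports of $\xi_B$ and $\xi_C$, and let $Q(\sigma,\tau)=\langle\xi,\sigma^{-\theta}\tau^\theta\xi\rangle$ for density operators with $\sigma$ invertible. Put
\[
Y=\tr_{AB}\bigl(\sigma^{-\theta/2}\xi\xi^\dagger\sigma^{-\theta/2}\bigr)\geqslant\xi_C>0,\qquad\alpha=\frac1{1-\theta}.
\]
By H\"older's inequality, $\bar Q(\sigma)=\max_\tau Q(\sigma,\tau)$ equals $(\tr Y^\alpha)^{1/\alpha}$, and the maximum is attained at $\tau\propto Y^\alpha$. The function $\bar Q$ is smooth. It is at least $(\dim C)^{-\theta}\tr(\xi_B\sigma^{-\theta})$, so it diverges when $\sigma$ approaches a singular state. It therefore has an invertible minimiser $\sigma$. Let $\tau$ be the corresponding maximiser.

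The function $Q(\cdot,\tau)$ lies below $\bar Q$ and touches it at $\sigma$. Hence its derivative at $\sigma$ vanishes in all traceless directions. Write $Q(\sigma,\tau)=\tr(X\sigma^{-\theta})$ with $X=\tr_{AC}(\tau^{\theta/2}\xi\xi^\dagger\tau^{\theta/2})$. In an eigenbasis of $\sigma$, the gradient is the entrywise product of $X$ with the divided differences of $t\mapsto t^{-\theta}$, all of which are non-zero. As the gradient is a multiple of the identity, $X\propto\sigma^{1+\theta}$.

Let $\psi$ be the normalisation of $\sigma^{-\theta/2}\tau^{\theta/2}\xi$. Its marginals are
\[
\psi_B\propto\sigma^{-\theta/2}X\sigma^{-\theta/2}\propto\sigma,\qquad\psi_C\propto\tau^{\theta/2}Y\tau^{\theta/2}\propto Y^{1+\alpha\theta}=Y^\alpha\propto\tau .
\]
So $\xi$ is a positive multiple of $\psi(\theta)$, and by (b) the factor is $\|\xi\|_\theta$.
\end{proof}

\section{Necessity of reversibility and of the cube root}\label{app:necessity}

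Throughout this appendix $B$ is trivial. Consider first the isometry that appends to $AC$ a fixed pair of qubits in a pure state $\phi$ that is entangled but not maximally so. It raises $S$ by exactly $S(\phi)$ on every input. After $n$ steps from a product state, $H^\eps_{\max}(A)$ exceeds $nS(\phi)$ by a term of order $\sqrt n$, for small fixed $\eps$~\cite{TH13}. Hence~\eqref{eq:intro} does not extend to isometries.

For unitaries, the error term of Theorem~\ref{thm:main} has the right order.

\begin{proposition}\label{prop:optimal}
Let $y>0$ and $0<\eps<\Lambda(y)$, and let $\kappa$ be as in Section~\ref{sec:ising}. For every large integer $T$ there are a state $\psi^0$ and unitaries $U_1,\dots,U_T$ of size at most $2$ such that
\[
H^\eps_{\max}(A)_{\psi^T}\geqslant H_{\max}(A)_{\psi^0}+\sum_{i=1}^Tg^+(U_i)+y(\kappa T)^{1/3}-O(1).
\]
\end{proposition}

By~\eqref{eq:Lambda}, for small $\eps$ one can take $y$ of order $(\ln\frac1\eps)^{2/3}$. So both exponents in the term $L^{1/3}b^{2/3}$ are optimal.

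\begin{proof}
Fix $F$ with $\eps<F<\Lambda(y)$. For large $T$, the protocol in the proof of Theorem~\ref{thm:ising} starts from a battery state $\psi^0$ of Schmidt rank at most $D_0$. Its successful branch contributes at least $F$ to the fidelity with $\Phi_D$, where $\ln(D/D_0)\geqslant\Gamma T+y(\kappa T)^{1/3}$.

We fix the random unitaries to values that do at least as well as the average. We also dilate each local contraction to a local unitary with a flag qubit, which is read only at the end. The $T^3$ rounds are then unitary, and we group them into $T$ blocks $U_i$ of unit duration. Each block has size at most $2$, since $\|V\|_\pi=1$. Letting $\theta\downarrow0$ in~\eqref{eq:isingrate} shows that $g^+(U_i)\leqslant\Gamma$. Moreover $H_{\max}(A)_{\psi^0}\leqslant\ln D_0$.

The final LOCC step converts $\psi^T$ into $\Phi_D$ with fidelity at least $F$. By Uhlmann's theorem, any subnormalised state within purified distance $\eps$ of $\psi^T_A$ has a purification $\tilde\psi$ within distance $\eps$ of $\psi^T$, after enlarging $C$ if necessary. On $\tilde\psi$ the same step achieves fidelity at least $F-\eps$. On the other hand, the monotonicity of the potential and~\eqref{eq:potential} with $\theta=1$ bound this fidelity by $\|\tilde\psi\|^2_{-1}/D=e^{H_{\max}(A)_{\tilde\psi}}/D$. Hence $H^\eps_{\max}(A)_{\psi^T}\geqslant\ln D+\ln(F-\eps)$.
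\end{proof}

\end{document}
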